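# A Phase Transition in the Pruning Constant of PELT for Online Structural Change-point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic sparse subspace learning (DSSL) detects structural changes with the PELT algorithm, and gains speed by using a pruning constant $K>0$ although exactness is guaranteed only for $K=0$. We determine the effect of this over-pruning up to the first alarm. We assume independent light-tailed observations of fixed dimension, a segment penalty of at least logarithmic size, and a regular concave cost of segment averages. This covers Gaussian mean changes and the nondegenerate DSSL cost on Gaussian data.

There is a phase transition at an explicit constant $K^*$, one half of Takeuchi's trace. Without a change, the expected number of candidates at time $n$ has order $n^{1-\theta}$, $\log n$ or $1$ according as $K<K^*$, $K=K^*$ or $K>K^*$. Here $\theta=\theta(K)$ is an Ornstein–Uhlenbeck eigenvalue. For a change of size $\delta\to0$ after a long enough history, the delay equals that of the exact algorithm to first order when $K<K^*$, and has the same order when $K=K^*$. When $K>K^*$, the delay has order at least $\delta^{-2\theta}$ with $\theta>1$. The critical constant can be estimated online. In contrast, taking $K$ proportional to the segment penalty makes the algorithm miss all sufficiently small changes of fixed size.

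## 1 Introduction

Streams of sensor, image and motion data often change through the linear relations among their channels. Xu et al. (2020) detect such changes by dynamic sparse subspace learning (DSSL). Within each segment, every channel is regressed on the others by the LASSO, and the segmentation is optimized sequentially. Each candidate for the latest change-point requires a LASSO fit for every channel at every step. The number of candidates therefore governs the running time.

Optimal partitioning (OP; Jackson et al., 2005) keeps all candidates. The Pruned Exact Linear Time algorithm (PELT; Killick et al., 2012) discards some by an inequality that involves a constant $K$. It is exact if every split of a segment lowers the cost by at least $K$, and has linear expected cost, under regularity conditions, when changes are frequent. However, it prunes very little between changes (Maidstone et al., 2017; Romano et al., 2026). Xu et al. prove that $K=0$ is valid for their cost. They then suggest that a larger $K$, below the segment penalty $\lambda_2$, saves time with little loss of accuracy, and they use $K=2\lambda_2/3$. This raises a question for which we know of no earlier analysis: *how far can $K$ be raised before the detector is harmed, and how much computation is saved?*

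Other work replaces the pruning rule. Functional and convex-hull pruning are exact, and keep about $\log^d n$ candidates in the online problem with $d$ parameters (Romano et al., 2023; Pishchagina et al., 2023). Runge et al. (2025) and Romano et al. (2026) give further exact rules. Moen (2025) obtains near-optimal delays from a deterministic grid of $O(\log n)$ candidates. None of these results describes a rule that discards a candidate because its current evidence is weak. Such a rule may well discard the true change-point.

Our answer comes from random walks with square-root boundaries. Blackwell and Freedman (1964) found a critical boundary for finiteness of the mean exit time, and Breiman (1967) obtained polynomial tails. The same critical phenomenon governs Brownian slow points (Davis, 1983; Greenwood and Perkins, 1983). The closest result to the estimate we need is that of Denisov et al. (2025), who obtain tail asymptotics for a one-dimensional i.i.d. walk above an exact square-root boundary. We borrow from them the idea of correcting a Brownian space-time harmonic function. Our setting needs a new estimate: the walk is multidimensional, its increments change law, and its boundary is perturbed by the nonlinear cost and by the estimated pre-change parameter.

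Under the assumptions of Section 2, we prove the following. The first column concerns a stream with no change. The other two concern a change of size $\delta\to0$ whose preceding history is much longer than the stated delay. The exact algorithm has delay $(1+o_P(1))L$, where $L=2\lambda_2/\delta^2$.

| | Expected candidates at time $n$ | Delay of first alarm | Localization error |
|---|---|---|---|
| $0<K<K^*$ ($\theta<1$) | $\asymp n^{1-\theta}$ | $(1+o_P(1))L$ | $O_P(\delta^{-2})$ |
| $K=K^*$ ($\theta=1$) | $\asymp\log n$ | order $L$ | $O_P(\delta^{-2}\log(1/\delta))$ |
| $K>K^*$ ($\theta>1$) | $\asymp1$ | order $L+\delta^{-2\theta}$ | not studied |

Thus, with the right constant, the unmodified PELT inequality reduces the work on a stationary stream to $O(N\log N)$ segment fits and preserves the order of the delay. The power of the logarithm does not depend on the dimension.

Section 2 sets out the model, and Section 3 states the phase transition. Section 4 treats the choice of $K$ for DSSL, Section 5 works out two examples, and Section 6 concludes. The proofs are in the appendices.

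## 2 Over-pruned PELT for Structural Change-point Detection

We begin with an informal example and then give the assumptions and the recursion.

### 2.1 Illustration of Over-pruning

Consider a long stream of standard normal observations with the negative log-likelihood cost. Let $W_j$ be the sum of the $j$ observations after a candidate. Splitting at the candidate lowers the cost by about $W_j^2/(2j)$, so the candidate is kept while $W_j^2>2Kj$. The process $W_j^2-2Kj$ drifts upward for $K<1/2$, is a martingale for $K=1/2$, and drifts downward for $K>1/2$. This suggests a transition at $K=1/2$.

For any $K>0$, the true location of a small change will probably be discarded. Detection then depends on whether some nearby candidate survives.

### 2.2 Notations and Basic Assumptions

Let $Z_1,Z_2,\dots$ be independent vectors in a closed convex set $\mathcal Z\subset\mathbb R^q$, and let $\bar Z_{s:t}$ be the average of $Z_{s+1},\dots,Z_t$. We consider costs
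$$\operatorname{Cost}(s,t)=(t-s)\,g(\bar Z_{s:t}).$$
For DSSL with observations $Y_t\in\mathbb R^p$, the LASSO weight is $\lambda_1>0$ times the segment length. Hence $Z_t=Y_tY_t'$ and
$$g(\Sigma)=\sum_{i=1}^p\ \min_{\beta_i:\ \beta_{ii}=0}\Big\{\tfrac12(e_i-\beta_i)'\Sigma(e_i-\beta_i)+\lambda_1\|\beta_i\|_1\Big\}. \tag{1}$$

**Assumption A1.** (Cost Assumption) *The function $g$ is continuous and concave on $\mathcal Z$. It is $C^3$ near an interior point $\mu_0$, and $H=-\nabla^2g(\mu_0)\ne0$.*

Write $|x|_H^2=x'Hx$, and define the nonnegative convex function
$$D(z)=g(\mu_0)+\nabla g(\mu_0)'(z-\mu_0)-g(z).$$

**Assumption A2.** (Data Assumption) *For $\mu$ near $\mu_0$, the law $P_\mu$ has mean $\mu$ and covariance $V(\mu)$. The map $V$ is Lipschitz, $V(\mu_0)$ is positive definite, and $P_\mu\to P_{\mu_0}$ weakly as $\mu\to\mu_0$. For some $c>0$, $E_\mu e^{c(|Z|+D(Z))}$ is bounded near $\mu_0$.*

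**Assumption A3.** (Initial Survival Assumption) *The support of $P_{\mu_0}$ contains a point $z$ with $D(z)>K$ and $|z-\mu_0|_H>0$. If $H$ has rank one, there are such points on both sides of the hyperplane $|z-\mu_0|_H=0$.*

Assumption A3 lets a new candidate pass its first tests. It holds for every $K$ in the examples of Sections 4 and 5.

Fix a direction $v$ with $|v|_H=1$. We take $Z_t\sim P_{\mu_0}$ for $t\le\tau$ and $Z_t\sim P_{\mu_0+\delta v}$ for $t>\tau$, where $\delta>0$ is below a small constant. The case $\tau=\infty$ means no change. Constants may depend on the model, including its dimension, on $v$, and on a fixed $K$.

### 2.3 Formulation of the Algorithm

Let $0<K<\lambda_2$, $F(0)=-\lambda_2$ and $R(1)=\{0\}$. Algorithm 1 of Xu et al. (2020) computes
$$F(n)=\min_{s\in R(n)}\{F(s)+\operatorname{Cost}(s,n)+\lambda_2\},$$
$$R(n+1)=\{n\}\cup\{s\in R(n):F(s)+\operatorname{Cost}(s,n)+K<F(n)\}.$$
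The first alarm $\hat t_K$ is the first time at which some $s\ge1$ is strictly better than $s=0$. Let $\hat\tau$ be a minimizer at that time. Let $\hat t_{\rm OP}$ be the first alarm without pruning.

Define the gain and the lifetime of a candidate $s\ge1$ by
$$G(s,t)=\operatorname{Cost}(0,t)-\operatorname{Cost}(0,s)-\operatorname{Cost}(s,t),\qquad T_s=\inf\{j\ge1:G(s,s+j)\le K\}.$$
Before the first alarm, $F(n)=\operatorname{Cost}(0,n)$, and the candidate $0$ is kept because $K<\lambda_2$. Therefore
$$R(n)=\{0\}\cup\{1\le s<n:T_s\ge n-s\}\qquad\text{for }n\le\hat t_K. \tag{2}$$
The alarm occurs when a kept candidate first has gain above $\lambda_2$. In particular, $\hat t_K\ge\hat t_{\rm OP}$.

## 3 Asymptotic Properties

We first define the exponent that controls lifetimes. We then describe the computational cost and the detection delay.

**Definition 1 (Critical Constant and Survival Exponent).** Let $\omega_1,\dots,\omega_d$ be the positive eigenvalues of $HV(\mu_0)$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Put $\Omega=\{y:\sum_k\omega_ky_k^2>2K\}$ and
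$$K^*=\tfrac12\operatorname{tr}\{HV(\mu_0)\},\qquad \theta(K)=\inf_{0\ne f\in C_c^\infty(\Omega)}\frac{\frac12\int|\nabla f|^2\,d\gamma}{\int f^2\,d\gamma}.$$

The trace is the bias correction in the information criterion of Takeuchi (1976). Equivalently, $K^*$ is the mean of the limiting law of the gain from a spurious split.

**Proposition 1.** *The function $\theta$ is positive, continuous and nondecreasing on $(0,\infty)$, and tends to infinity with $K$. The numbers $\theta(K)-1$ and $K-K^*$ have the same sign.*

From now on, $N\ge3$ is the monitoring horizon, and we assume
$$\lambda_2\ge C_*\log N. \tag{3}$$
The constant $C_*$ comes from Lemma 1 in Appendix A and does not depend on $K$. Under (3), the probability of a false alarm by time $N$ is at most $N^{-2}$.

**Theorem 1.** *Fix $K>0$. Under (A1–A3) and (3), with no change, uniformly in $2\le n\le N$,*
$$E|R(n)|\asymp\begin{cases}n^{1-\theta},&K<K^*,\\ \log n,&K=K^*,\\ 1,&K>K^*.\end{cases}$$

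The proof is in Appendix C and rests on the lifetime estimate of Appendix B. The expected numbers of segment fits up to time $N$ are thus of order $N^{2-\theta}$, $N\log N$ and $N$. Every fixed positive $K$ gives a subquadratic algorithm.

**Theorem 2.** *Fix $K>0$ and assume (A1–A3) and (3). Let $N\to\infty$ and $\delta\to0$, with $\tau\le N/2$ and $L=2\lambda_2/\delta^2=o(\tau)$. Then $\hat t_{\rm OP}-\tau=(1+o_P(1))L$, and the following hold.*

*(1) If $K<K^*$, then $\hat t_K-\tau=(1+o_P(1))L$ and $\hat\tau-\tau=O_P(\delta^{-2})$.*

*(2) If $K=K^*$, then*
$$\hat t_K-\tau=(1+o_P(1))L+O_P\big(\delta^{-2}\log(1/\delta)\big)=O_P(L),\qquad \hat\tau-\tau=O_P\big(\delta^{-2}\log(1/\delta)\big).$$

*(3) If $K>K^*$, there is a constant $C$ such that, for every $\epsilon>0$,*
$$\limsup P\big(\hat t_K\le\min\{N,\ \tau+\epsilon\delta^{-2\theta}\}\big)\le C\epsilon.$$
*If also $\delta^{-2\theta}=o(\tau)$, then $\hat t_K-\tau=(1+o_P(1))L+O_P(\delta^{-2\theta})$.*

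The proof is in Appendix C. The computational and statistical transitions occur at the same point. For any $\epsilon>0$, a constant slightly below $K^*$ keeps $O(n^\epsilon)$ candidates and loses nothing in delay to first order. Every fixed $K$ that keeps a bounded expected number of candidates worsens the exponent of the delay. Such a choice misses the change altogether, with probability tending to one, when $N\delta^{2\theta}\to0$.

## 4 Parameter Selection for DSSL

### 4.1 The Critical Constant

Suppose that $Y_t\sim N(0,\Sigma)$ before the change, with $\Sigma$ positive definite, and that the change perturbs $\Sigma$. This includes noisy subspace models with independent Gaussian latent coordinates.

Let $\beta_i$ be the minimizer in (1), with support $\mathcal A_i$ and sign vector $\varsigma_i$ on that support. Put $\alpha_i=e_i-\beta_i$. Call $\Sigma$ *nondegenerate* if some $\mathcal A_i$ is nonempty and $|(\Sigma\alpha_i)_k|<\lambda_1$ for all $i$ and all $k\notin\mathcal A_i\cup\{i\}$.

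**Proposition 2.** *If $\Sigma$ is nondegenerate, then (A1–A3) hold for every $K>0$, and*
$$K^*=\frac12\sum_{i=1}^p\Big\{|\mathcal A_i|\,\alpha_i'\Sigma\alpha_i+\lambda_1^2\,\varsigma_i'\Sigma_{\mathcal A_i\mathcal A_i}^{-1}\varsigma_i\Big\}. \tag{4}$$

The first term is the number of selected regressors times the residual variance. The second is due to shrinkage. Neither involves $\lambda_2$.

Although $K^*$ is a single point, it can be estimated accurately enough to retain critical behaviour. Write $K^*(\mu)=-\frac12\operatorname{tr}\{\nabla^2g(\mu)V(\mu)\}$ and fix a cap $\bar K\in(K^*,\lambda_2)$.

**Corollary 1.** *Test candidate $s$ with its own constant $K_s=\min\{K^*(\bar Z_{0:s}),\bar K\}$, taking $K_s=0$ when $s=0$ or the formula is undefined. Then the conclusions of Theorems 1 and 2 for $K=K^*$ hold under the same assumptions.*

For DSSL, $K_s$ is obtained by inserting into (4) the LASSO fit that the algorithm already computes at time $s$. Both results are proved in Appendix D.

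### 4.2 Pruning Constants Proportional to the Penalty

Under (3), the choice $K=2\lambda_2/3$ grows at least logarithmically. The loss then extends to changes of fixed size.

**Theorem 3.** *Assume (A1–A2) and (3), and let $a\log N\le K<\lambda_2$ for a fixed $a>0$. There is $\delta_0>0$, independent of $N$, such that as $N\to\infty$:*

*(1) $P(\hat t_K\le N)\to0$, uniformly in $\tau$ and $\delta\le\delta_0$;*

*(2) for fixed $\delta\le\delta_0$ and $\lambda_2=o(\tau)$, $P(\hat t_{\rm OP}\le\tau+\lceil3L\rceil)\to1$.*

The proof is in Appendix D. It uses only tests at ages of order $\log N$, so it also applies if candidates are reinserted at ages 5, 10 and 15, as in the experiments of Xu et al. The theorem concerns long streams and small changes, and does not conflict with their results on short streams.

## 5 Case Studies

We give two examples in closed form.

**Case I.** For a change in the mean of $N(\mu,I_d)$, take $Z_t=Y_t$ and $g(z)=-|z|^2/2$. The assumptions hold for all $K$, and $K^*=d/2$.

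The Laguerre polynomial of degree $k$ and parameter $d/2-1$, evaluated at $|y|^2/2$, is an Ornstein–Uhlenbeck eigenfunction with eigenvalue $-k$. The Green identity in Appendix A then shows that $\theta(K)=k$ when $K$ is its largest zero. For $d=2$, this gives $\theta(1)=1$ and $\theta(2+\sqrt2)=2$.

Take $d=2$, $\tau=\lfloor N/2\rfloor$, $\delta=N^{-1/3}$ and $\lambda_2=C_*\log N$. Both OP and the choice $K=1$ have delay of order $N^{2/3}\log N$. The choice $K=2+\sqrt2$ misses the change with probability tending to one.

**Case II.** Consider $p$ channels that share one latent signal, with unit variances and common correlation $\rho\in(\lambda_1,1)$. Every off-diagonal LASSO coefficient equals $(\rho-\lambda_1)/\{1+(p-2)\rho\}$, and (4) becomes
$$K^*=\frac{p(p-1)}2\left\{1-\frac{(p-1)\rho^2-p\lambda_1^2}{1+(p-2)\rho}\right\}.$$
For several independent groups of this kind, the critical constants add.

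## 6 Discussion and Conclusions

In the regular models considered here, the pruning constant of PELT can be raised to half of Takeuchi's trace without changing the order of the delay. Any larger fixed value changes that order for sufficiently small changes. At the critical value, the expected number of candidates is logarithmic, and the constant can be estimated from the stream.

Several questions remain. Our results concern the first alarm and do not cover the recursion continued through several changes. The dimension is fixed, and the assumptions exclude signals with deterministic time-varying means. We also have not shown that the logarithm in Theorem 2(2) is necessary, although the critical case for Brownian slow points (Davis and Perkins, 1985) suggests that it is.

## Appendix A. Preliminaries and Proof of Proposition 1

After a linear change of variables, $V(\mu_0)=I$ and $H=\operatorname{diag}(\omega_1,\dots,\omega_d,0,\dots,0)$. Put
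$$h(x)=\tfrac12|x|_H^2-K,\qquad \mathcal L=\tfrac12\Delta-\tfrac12x\cdot\nabla,\qquad \langle x\rangle=(1+|x|^2)^{1/2}.$$
Functions on $\mathbb R^d$ are also viewed as functions of the first $d$ coordinates of $\mathbb R^q$. In either space, $\Omega=\{h>0\}$. Unnumbered constants $c,C>0$ may change from line to line.

**Proof of Proposition 1.** The embedding of $H^1(\gamma)$ in $L^2(\gamma)$ is compact. So the infimum defining $\theta$ is attained by a Dirichlet ground state $\psi$, with $\mathcal L\psi=-\theta\psi$. It is smooth on $\bar\Omega$, zero on $\partial\Omega$ and positive on $\Omega$. When $d=1$, $\Omega$ has two components and we take $\psi$ even. The extension of $\psi$ by zero is not constant, so $\theta>0$.

The killed semigroup is dominated by the free one. Hence, for $\xi\sim\gamma$,
$$e^{-\theta t}\psi(y)\le E\,\psi\big(e^{-t/2}y+\sqrt{1-e^{-t}}\,\xi\big).$$
For $e^t=2+|y|^2$, the law on the right has a $\gamma$-density bounded in $L^2(\gamma)$. Cauchy–Schwarz gives $\psi(y)\le C\langle y\rangle^{2\theta}$. Interior elliptic estimates on balls of radius $1/\langle y\rangle$ show that the derivatives of $\psi$ also grow polynomially.

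We have $\mathcal Lh=-h+K^*-K$, and both $h$ and $\psi$ vanish on $\partial\Omega$. Green's identity $\int_\Omega\psi\,\mathcal Lh\,d\gamma=\int_\Omega h\,\mathcal L\psi\,d\gamma$ gives
$$(1-\theta)\int_\Omega h\psi\,d\gamma=(K^*-K)\int_\Omega\psi\,d\gamma.$$
This proves the statement about signs.

Monotonicity follows from inclusion of domains. The substitution $f=e^{|y|^2/4}\phi$ gives
$$\theta+\frac d4=\inf_\phi\frac{\int(\frac12|\nabla\phi|^2+\frac18|y|^2\phi^2)\,dy}{\int\phi^2\,dy}.$$
The right side is at least $K/(4\max_k\omega_k)$, so $\theta\to\infty$. Dilating $\phi$ gives $\theta(K')+d/4\le(K'/K)\{\theta(K)+d/4\}$ for $K'\ge K$, which proves continuity. ∎

For a pair $s<t$, we always write $j=t-s$, $u=\bar Z_{0:s}$ and $z=\bar Z_{s:t}$. Let $U$ be a small closed ball around $\mu_0$ on which $g$ is $C^3$. Taylor's formula about $\bar Z_{0:t}$ gives, for $u,z\in U$,
$$G(s,t)=\frac{sj}{2(s+j)}\Big\{|z-u|_H^2+O\big((|u-\mu_0|+|z-\mu_0|)\,|z-u|^2\big)\Big\}. \tag{A.1}$$

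**Lemma 1.** *There are a constant $C_*$, an integer $J\asymp\log N$ and an event $\mathcal E$ of probability at least $1-N^{-2}$ on which the following hold.*

*(a) Every average of $j\ge J$ consecutive observations up to time $N$ lies in $U$, within $C\sqrt{(\log N)/j}$ of its mean.*

*(b) Under (3), if $t\le N$ and $G(s,t)>\lambda_2$, then*
$$\min(s,j)\ge cL,\qquad t-\tau\ge cL,\qquad (t-\tau)^2/j\ge cL. \tag{A.2}$$

**Proof.** Bernstein's inequality and a union bound give (a). By the exponential moment in A2, we may also require that $\sum(1+|Z_i|+D(Z_i))\le C\log N$ over every segment shorter than $J$.

If $s,j<J$, then $G\le sD(u)+jD(z)\le C\log N$ by convexity. If $j<J\le s$, bounding $g(\bar Z_{0:t})$ by the tangent at $u$ gives
$$G\le j\{g(u)+\nabla g(u)'(z-u)-g(z)\}\le Cj\{1+|z|+D(z)\}\le C\log N.$$
The case $s<J\le j$ is symmetric.

If $s,j\ge J$, use (A.1) and (a). Here $Ez-Eu=\delta\varrho v$ with $0\le\varrho\le\min\{1,(t-\tau)_+/j\}$. In all cases, therefore,
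$$G(s,t)\le C_1\{\log N+\delta^2\varrho^2\min(s,j)\}.$$
Take $C_*=2C_1$. Then $G>\lambda_2$ forces $\varrho^2\min(s,j)\ge L/(4C_1)$, which implies (A.2). ∎

## Appendix B. The Lifetime of a Candidate

Let $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$. For a fixed candidate $s$, put
$$W_j=\sum_{i=1}^j(Z_{s+i}-\mu_0),\qquad X_j=W_j/\sqrt j.$$
Call $s$ *$m$-regular* if $s\ge m$, $|\bar Z_{0:s}-\mu_0|\le m^{-1/2}$, and either $\delta\le2m^{-1/2}$ or $s+m\le\tau$. In that case the next $m$ observations have mean $\mu_0+O(m^{-1/2})$ and covariance $I+O(m^{-1/2})$.

**Lemma 2.** *Under (A1–A3), the following hold on the event that $s$ is $m$-regular.*

*(a) $P(T_s>m\mid\mathcal F_s)\le Cm^{-\theta}$.*

*(b) There is $M_0$ such that, for each $M\ge M_0$ and all $m$ larger than a constant depending on $M$,*
$$P(T_s>m,\ |X_m-Mv|\le1\mid\mathcal F_s)\ge c_M\,m^{-\theta}.$$

**Proof.** Condition on $\mathcal F_s$ and write $T=T_s$. We may assume that $m$ is large. For $j\le m$, set $\eta_j=j^{-1/4}+(j/m)^{1/2}$.

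*Step 1: the pruning boundary.* If $|X_j|\le c\sqrt j$, then (A.1) and regularity give
$$|G(s,s+j)-K-h(X_j)|\le C\eta_j\langle X_j\rangle^3. \tag{B.1}$$
If $|X_j|>c\sqrt j$, then $|h(X_j)|\le C\eta_j\langle X_j\rangle^3$ directly. So in all cases
$$T>j\ \Rightarrow\ h(X_j)\ge-C\eta_j\langle X_j\rangle^3,\qquad T=j\ \Rightarrow\ h(X_j)\le C\eta_j\langle X_j\rangle^3. \tag{B.2}$$

*Step 2: test functions.* Let $\Omega_\circ$ be the component of $\Omega$ that contains the large positive multiples of $v$. Put $\psi_\circ=\psi1_{\Omega_\circ}$ on $\bar\Omega$. Extend $\psi$ and $\psi_\circ$ to $C^3$ functions on $\mathbb R^d$. Choose $r\ge2\theta+8$ so large that both functions and their first three derivatives are $O(\langle x\rangle^{r-3})$.

For $f\in\{\psi,\psi_\circ\}$, both $f$ and $(\mathcal L+\theta)f$ are locally Lipschitz and vanish on $\partial\Omega$. With $h_-=\max(-h,0)$, it follows that
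$$|f|\le C|h|\langle x\rangle^{r-3},\qquad |(\mathcal L+\theta)f|+|f|1_{\Omega^c}\le Ch_-. \tag{B.3}$$

Since $\mathcal L\langle x\rangle^r=-\frac r2\langle x\rangle^r+O(\langle x\rangle^{r-2})$, we have $(\mathcal L+\theta+2)\langle x\rangle^r\le C_2-\langle x\rangle^r$. Choose $0\le\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=1$, $\phi'(0)=0$ and $\phi''(0)$ sufficiently negative. We have
$$\mathcal L\phi(h)=\phi'(h)\mathcal Lh+\tfrac12\phi''(h)|\nabla h|^2,$$
and $|\nabla h|$ is bounded below on $\partial\Omega$. Thus $(\mathcal L+\theta+2)\phi(h)$ is bounded, and is at most $-C_2$ on a strip $\{|h|\le\epsilon_0\}$.

Put $\chi=\langle x\rangle^r+\phi(h)$. For some $R_0$, $(\mathcal L+\theta+2)\chi\le0$ on $\{|h|\le\epsilon_0\}\cup\{|x|\ge R_0\}$. On the compact set $\{h\ge\epsilon_0,\ |x|\le R_0\}$, $\psi$ is bounded below. By (B.2), if $T>j$ and $\eta_j$ is small, $X_j$ lies in one of these sets. Using (B.3), we obtain at $X_j$
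$$(\mathcal L+\theta+2)\chi\le C_3\psi1_\Omega\le C_3\psi+C\eta_j\chi. \tag{B.4}$$

*Step 3: one-step inequalities.* With $\xi=Z_{s+j+1}-\mu_0$,
$$X_{j+1}=\sqrt{j/(j+1)}\,X_j+\xi/\sqrt{j+1}.$$
Each $f\in\{\chi,\psi,\psi_\circ\}$ satisfies $|\nabla^kf|\le C\langle x\rangle^{r-k}$ for $k\le3$. Taylor's formula therefore gives
$$E[f(X_{j+1})\mid X_j=x]=f(x)+j^{-1}\mathcal Lf(x)+O(\eta_j\chi(x)/j). \tag{B.5}$$

Work in a range $j_0\le j\le c_1m$, with $j_0$ large and $c_1$ small, so that $\eta_j$ is small. Condition further on $\mathcal F_{s+j_0}$, on the event $T>j_0$, and write $x=X_{j_0}$. The constants in Steps 3 and 4 do not depend on $j_0$, $c_1$ or $x$. Define
$$a_j=E[\chi(X_j);T>j],\qquad b_j=E[\psi(X_j);T>j],\qquad k_j=E[\chi(X_{j+1});T=j+1].$$
Define $b_j^\circ$ in the same way from $\psi_\circ$. By (B.4) and (B.5),
$$a_{j+1}+k_j\le\Big(1-\frac{\theta+1}j\Big)a_j+\frac{C_3}j\,b_j. \tag{B.6}$$
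We claim that, for both $b$ and $b^\circ$,
$$\big|b_{j+1}-(1-\theta/j)b_j\big|\le\operatorname{err}_j:=C_4\eta_j(k_j+a_j/j). \tag{B.7}$$

By (B.2), (B.3) and (B.5), $E[\psi(X_{j+1});T>j]=(1-\theta/j)b_j+O(\eta_ja_j/j)$. It remains to bound the contribution of $\{T=j+1\}$. The part with $|\xi|>j^{1/4}$ is $O(a_j/j^2)$, by independence and the exponential moment. On the other part,
$$|X_{j+1}-X_j|\le|X_j|/(2j)+j^{-1/4},$$
so $\langle X_j\rangle\le C\langle X_{j+1}\rangle$ and $|h(X_{j+1})-h(X_j)|\le Cj^{-1/4}\langle X_{j+1}\rangle^2$. The two implications in (B.2) now give $|h(X_{j+1})|\le C\eta_j\langle X_{j+1}\rangle^3$. By (B.3), $|\psi(X_{j+1})|\le C\eta_j\chi(X_{j+1})$. This proves (B.7), and the same argument applies to $\psi_\circ$.

*Step 4: solving the inequalities.* Put $\varepsilon_j=2C_4\eta_j$ and
$$\pi_n=\prod_{j=j_0}^{n-1}(1-\theta/j)\asymp(j_0/n)^\theta.$$
Since $|\eta_{j+1}/\eta_j-1|\le1/(2j)$, we have $\operatorname{err}_j\le\varepsilon_{j+1}k_j+\varepsilon_ja_j/(2j)$. Multiplying (B.6) by $\varepsilon_{j+1}$ then gives
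$$\varepsilon_{j+1}a_{j+1}+\operatorname{err}_j\le(1-\theta/j)\,\varepsilon_ja_j+C_3\varepsilon_{j+1}b_j/j. \tag{B.8}$$
Combining this with (B.7),
$$b_{j+1}+\varepsilon_{j+1}a_{j+1}\le\Big(1-\frac\theta j+\frac{C_3\varepsilon_{j+1}}j\Big)(b_j+\varepsilon_ja_j).$$
As $\sum_{j\le m}\eta_j/j\le C$, we get $b_n\le C\pi_n\chi(x)$. Substituting in (B.6) gives
$$a_{j+1}/\pi_{j+1}\le(1-1/j)\,a_j/\pi_j+C\chi(x)/j,$$
and hence
$$a_n\le C\pi_n\chi(x). \tag{B.9}$$
Take $n=\lfloor c_1m\rfloor$ and average over $x$. Since $\chi\ge1$, this proves (a).

Next, divide (B.8) by $\pi_{j+1}$ and sum over $j$. The terms $\varepsilon_ja_j/\pi_j$ telescope, so (B.7) yields
$$\Big|\frac{b_n^\circ}{\pi_n}-\psi_\circ(x)\Big|\le\sum_{j=j_0}^{n-1}\frac{\operatorname{err}_j}{\pi_{j+1}}\le C\chi(x)\big\{j_0^{-1/4}+(n/m)^{1/2}\big\}. \tag{B.10}$$

*Step 5: the first $j_0$ observations.* By A3, there are a support point $z_0$ with $D(z_0)>K$ and a number $A$ such that the closed ball $B_0$ of radius $3\sqrt q$ about $A(z_0-\mu_0)$ lies in $\Omega_\circ$. We show that, for every large fixed $j_0$,
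$$P(T>j_0,\ X_{j_0}\in B_0)\ge c(j_0)>0\quad\text{for all large }m. \tag{B.11}$$

First let the observations have law $P_{\mu_0}$. With positive probability, the first $i_0=\lfloor A\sqrt{j_0}\rfloor$ of them lie in a ball about $z_0$ of radius at most $1/(2A)$ on which $D>K$. Then $jD(\mu_0+W_j/j)>K$ for $j\le i_0$.

By Kolmogorov's inequality, with conditional probability at least $3/4$, we have $|W_j-W_{i_0}|<2\sqrt{qj_0}$ for $i_0\le j\le j_0$. Then $W_j/\sqrt{j_0}$ is interior to $B_0$, and convexity gives
$$jD(\mu_0+W_j/j)\ge j_0D(\mu_0+W_j/j_0)=\tfrac12\big|W_j/\sqrt{j_0}\big|_H^2+O(j_0^{-1/2})>K.$$
Thus these inequalities hold with a fixed margin, together with $X_{j_0}\in B_0$, on a bounded relatively open set of sequences that has positive probability. By weak convergence, its probability under the actual laws stays bounded below as $m\to\infty$.

On this set, $G(s,s+j)-jD(z)=sD(u)-(s+j)D(\bar Z_{0:s+j})$ tends to zero uniformly. Indeed, $u\to\mu_0$, $|\bar Z_{0:s+j}-u|=O(1/s)$, and $D$ and $\nabla D$ vanish at $\mu_0$. This proves (B.11).

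*Step 6: the lower bound.* On $B_0$, $\psi_\circ\ge2c_0$ for some $c_0>0$. Take $j_0$ large, $c_1$ small and $n=\lfloor c_1m\rfloor$. By (B.9) and (B.10), for $x\in B_0$,
$$b_n^\circ\ge c_0\pi_n,\qquad a_n\le C_5\pi_n.$$
The set $B_1=\{y\in\Omega_\circ:\psi_\circ(y)\ge c_0\chi(y)/(2C_5)\}$ is compact and does not depend on $j_0$ or $c_1$. On $\{T>n,\ X_n\notin B_1\}$ we have $\psi_\circ(X_n)\le c_0\chi(X_n)/(2C_5)$; for $X_n\notin\Omega$ this follows from (B.2) and (B.3). This event therefore contributes at most $c_0\pi_n/2$ to $b_n^\circ$. Removing the conditioning at time $j_0$ by (B.11),
$$P(T>n,\ X_n\in B_1)\ge cm^{-\theta}.$$

It remains to steer the walk to $Mv$. For $n\le j\le m$ and bounded $X_j$, (A.1) gives
$$G(s,s+j)\ge\tfrac14\big(|X_j|_H-\|H\|^{1/2}\big)_+^2-o(1).$$
Choose $M_0$ so that the main term exceeds $K+1$ within distance one of the ray $\{av:a\ge M_0\}$. The points of $B_1$ can be joined to $M_0v$ by paths of bounded length inside a compact subset of $\Omega_\circ$. Decrease $c_1$ so that, by (B.1), no pruning occurs near that compact set for $n\le j\le2n$.

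Now require $X_j$ to follow such a path closely during $[n,2n]$, and then to follow the ray to $Mv$ during $[2n,m]$. After scaling time by $m$ and $W$ by $\sqrt m$, the target curves and the drifts are uniformly bounded and Lipschitz. Donsker's theorem and the full support of Wiener measure bound the probability of this event below by a constant depending on $M$. This proves (b). ∎

## Appendix C. Proofs of Theorems 1 and 2

Apply Lemma 2(a) with $m=\lfloor\min(s,j,\delta^{-2},|u-\mu_0|^{-2})\rfloor$, using the trivial bound if this is zero. Since $E|u-\mu_0|^{2\theta}\le C(s^{-\theta}+\delta^{2\theta}1_{\{s>\tau\}})$, we obtain
$$P(T_s>j)\le C\min(s,j,\delta^{-2})^{-\theta}. \tag{C.1}$$
The term $\delta^{-2}$ can be omitted throughout if $s+j\le\tau$.

**Proof of Theorem 1.** By Lemma 1, $E|R(n)|$ differs by at most $1/N$ from the expected size of the set in (2). By (C.1), that expectation is at most $C\sum_{j\le n}j^{-\theta}$.

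If $j\le s/(2q)$, Chebyshev's inequality shows that $s$ is $j$-regular with probability at least $1/2$. Lemma 2(b) then gives $P(T_s>j)\ge cj^{-\theta}$ for large $j$. Sum over $s=n-j$ with $j\le cn$, and use $|R(n)|\ge1$ for bounded $n$. We find $E|R(n)|\asymp\sum_{j\le n}j^{-\theta}$, and Proposition 1 completes the proof. ∎

We shall use the Hájek–Rényi inequality in the following form. Let $S_i$ be partial sums of independent centered vectors with bounded second moments. For each fixed $c>0$ and all $x>0$,
$$P\big(|S_i|\ge c(x/\delta+\delta i)\text{ for some }i\ge1\big)\le C\sum_{i\ge1}(x/\delta+\delta i)^{-2}\le C/x. \tag{C.2}$$

**Proof of Theorem 2.** Put
$$m=\lceil\delta^{-2}\rceil,\qquad \Lambda=\Big\lceil m^\theta\sum_{j\le m}j^{-\theta}\Big\rceil\ge m.$$
In the three regimes, $\Lambda$ has order $m$, $m\log m$ and $m^\theta$. We have $m=o(L)$. If $K\le K^*$, then (3) gives $\Lambda=O(L)=o(\tau)$.

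*Step 1: the exact algorithm.* Fix $C_0$. On $\mathcal E$, a pair with $G(s,t)>\lambda_2$ and $t\le\tau+C_0L$ has both $j$ and $t-\tau$ between constant multiples of $L$, by (A.2). Uniformly over pairs of these sizes, Kolmogorov's inequality gives
$$u=\mu_0+o_P(\delta),\qquad z=\mu_0+\rho\delta v+o_P(\delta),\qquad \rho=\min\{1,(t-\tau)/j\}\ge c. \tag{C.3}$$
By (A.1), $G(s,t)=\frac12j\rho^2\delta^2+o_P(\lambda_2)$. Now $j\rho^2\le t-\tau$, with equality when $s=\tau$. Hence $\hat t_{\rm OP}-\tau=(1+o_P(1))L$. This is also a lower bound for $\hat t_K-\tau$.

*Step 2: finding a survivor.* In Steps 2–4, assume $\Lambda=o(\tau)$. Choose $\epsilon_N\to0$ with $\sqrt{\Lambda/\tau}=o(\epsilon_N)$, and fix a large $M$.

Call $s\ge\tau$ *good* if $|\bar Z_{0:s}-\mu_0|\le\epsilon_N\delta$. A good candidate is $m$-regular. Call $s$ *secured* if it is good and the event in Lemma 2(b) occurs. This is determined by time $s+m$.

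Let $t_i=\tau+2i\Lambda$, and let $Q_i$ count the secured candidates in $[t_i,t_i+\Lambda)$. For fixed $i$, the event $|\bar Z_{0:t_i}-\mu_0|\le\epsilon_N\delta/2$ has probability tending to one. On it, each candidate in the block is good with conditional probability at least $1/2$, because $E|\sum_{t_i<l\le s}(Z_l-\mu_0)|/\tau\le C\delta\Lambda/\tau=o(\epsilon_N\delta)$. By Lemma 2(b),
$$E[Q_i\mid\mathcal F_{t_i}]\ge\tfrac12c_M\Lambda m^{-\theta}.$$

If $s$ and $s+j$ are both secured, then $s$ is good and $T_s>\min(j,m)$. This last event belongs to $\mathcal F_{s+j}$. Two applications of Lemma 2(a) bound the conditional probability that both are secured by $C\min(j,m)^{-\theta}m^{-\theta}$. Therefore
$$E[Q_i^2\mid\mathcal F_{t_i}]\le C\Lambda m^{-\theta}\Big(\sum_{j\le m}j^{-\theta}+\Lambda m^{-\theta}\Big)\le C(\Lambda m^{-\theta})^2.$$
By Cauchy–Schwarz, $P(Q_i>0\mid\mathcal F_{t_i})\ge c_M'>0$.

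Let $s_*$ be the first secured candidate. Since $Q_i$ is $\mathcal F_{t_{i+1}}$-measurable,
$$P(s_*\ge\tau+2k\Lambda)\le(1-c_M')^k+o(1)$$
for each fixed $k$. Thus $s_*-\tau=O_P(\Lambda)$.

*Step 3: the survivor raises an alarm.* The observations after the stopping time $s_*+m$ are i.i.d. with the post-change law. Let $S_i$ be their centered partial sums, and put $\kappa_i=M\sqrt m+\delta i$. For the candidate $s_*$ at age $j=m+i$,
$$|j(z-u)-\kappa_iv|\le\sqrt m+|S_i|+\epsilon_N\kappa_i. \tag{C.4}$$
By (C.2), outside an event of probability $C/M$, we have for all $i$
$$j|z-u|_H\ge\kappa_i/2,\qquad j|z-u|\le C\kappa_i.$$
Also $\kappa_i/j\le M\delta\to0$ and $\kappa_i^2\ge Mj$. So (A.1) gives
$$G(s_*,s_*+j)\ge\frac{\kappa_i^2}{20j}\ge\frac M{20}>K\qquad\text{for }m\le j\le2L.$$

Fix $\epsilon\in(0,1/2)$ and take $j=\lceil(1+\epsilon)L\rceil$. By (C.4), $z-u=\delta(v+o_P(1))$, so the gain is $(1+\epsilon+o_P(1))\lambda_2$. Hence
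$$\hat t_K\le s_*+\lceil(1+\epsilon)L\rceil$$
with probability at least $1-C/M-o(1)$. As $M$ is arbitrary, all the upper bounds on the delay follow.

*Step 4: localization for $K\le K^*$.* We adapt the usual argument (see Bai, 1994), comparing $\hat\tau$ with $s_*$. Work on the event of Step 3 and put $t=\hat t_K$. Then $t-\tau=O_P(L)$, so (C.3) applies to the pair $(\hat\tau,t)$.

If $s_*\ge t$, then $cL\le s_*-\tau$, and so $\hat\tau-\tau=O_P(L)=O_P(\Lambda)$. Otherwise, $s_*\in R(t)$.

Let $\ell_u$ and $\ell_z$ be the tangents of $g$ at the two averages of the pair $(\hat\tau,t)$. Put $f=\ell_u-\ell_z$ and $\Psi(s)=\sum_{i\le s}f(Z_i)$. By concavity,
$$\operatorname{Cost}(0,s)+\operatorname{Cost}(s,t)\le\sum_{i\le t}\ell_z(Z_i)+\Psi(s),$$
with equality at $s=\hat\tau$. Optimality of $\hat\tau$ gives $\Psi(\hat\tau)\le\Psi(s_*)$.

By (C.3), the affine function $f$ has gradient of norm at most $(C+o_P(1))\delta$, and
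$$f(\mu_0)=-\tfrac12\rho^2\delta^2+o_P(\delta^2),\qquad f(\mu_0+\delta v)=\tfrac12\rho(2-\rho)\delta^2+o_P(\delta^2).$$
Apply (C.2) to the centered sums running forward and backward from $\tau$. Uniformly in $s$, this gives
$$c\delta^2|s-\tau|-O_P(1)\le\Psi(s)-\Psi(\tau)\le C\delta^2|s-\tau|+O_P(1).$$
Consequently $|\hat\tau-\tau|\le C(s_*-\tau)+O_P(m)=O_P(\Lambda)$.

*Step 5: the lower bound for $K>K^*$.* On $\mathcal E$, (A.2) shows that an alarm by time $\min\{N,\tau+\epsilon m^\theta\}$ requires one of the following:

- a candidate $s\in[m,\tau-m]$ with $T_s>\tau-s$;
- a candidate $s\in(\tau-m,\tau+\epsilon m^\theta]$ with $T_s>m$.

By (C.1), the total probability of these events is at most
$$C\sum_{j\ge m}j^{-\theta}+C(m+\epsilon m^\theta)m^{-\theta}=C\epsilon+o(1),$$
because $\theta>1$. ∎

## Appendix D. Proofs for Section 4

**Proof of Proposition 2.** The function (1) is a minimum of affine functions with locally bounded minimizers. It is therefore concave and continuous on the positive semidefinite cone. Also $0\le g(\Sigma)\le\frac12\operatorname{tr}\Sigma$, so $D(YY')\le C(1+|Y|^2)$. The covariance of $YY'$ is polynomial in $\Sigma$ and positive definite on symmetric matrices. This gives A2.

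The optimality conditions give $(\Sigma\alpha_i)_{\mathcal A_i}=\lambda_1\varsigma_i$. Nondegeneracy keeps the supports and signs constant near $\Sigma$. Minimizing on these supports gives, for small symmetric $\Xi$,
$$g(\Sigma+\Xi)=g(\Sigma)+\frac12\sum_i\alpha_i'\Xi\alpha_i-\frac12\sum_i(\Xi\alpha_i)_{\mathcal A_i}'(\Sigma+\Xi)_{\mathcal A_i\mathcal A_i}^{-1}(\Xi\alpha_i)_{\mathcal A_i}.$$
Thus A1 holds, with
$$|\Xi|_H^2=\sum_i(\Xi\alpha_i)_{\mathcal A_i}'\Sigma_{\mathcal A_i\mathcal A_i}^{-1}(\Xi\alpha_i)_{\mathcal A_i}. \tag{D.1}$$
The Gaussian fourth-moment formula gives
$$\operatorname{Cov}(Y_{\mathcal A_i}\,\alpha_i'Y)=(\alpha_i'\Sigma\alpha_i)\,\Sigma_{\mathcal A_i\mathcal A_i}+\lambda_1^2\varsigma_i\varsigma_i'.$$
Since $K^*=\frac12E|YY'-\Sigma|_H^2$, formula (4) follows.

For A3, fix $i$ and $k\in\mathcal A_i$. The vectors $e_k$ and $\alpha_i$ are linearly independent. So there is $y$, with no zero coordinate, for which $y_k\,\alpha_i'y$ is nonzero and has either prescribed sign. Put $z=Ayy'$ and let $A\to\infty$.

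Each coordinate of $y$ is a multiple of another, so $g(z)$ stays bounded. The tangent of $g$ at $\Sigma$, evaluated at $z$, is at least $A(\alpha_i'y)^2/2$. Hence $D(z)\to\infty$. Finally, the functional $\Xi\mapsto(\Xi\alpha_i)_k$ vanishes on the kernel of $H$ by (D.1), and has the prescribed sign at $\Xi=z-\Sigma$ for large $A$. This proves A3. ∎

**Proof of Corollary 1.** The map $\mu\mapsto K^*(\mu)$ is Lipschitz near $\mu_0$. The constant $K_s$ is $\mathcal F_s$-measurable, and $|K_s-K^*|\le Cm^{-1/2}$ when $s$ is $m$-regular and $m$ is large. This error is absorbed in (B.1). Every other comparison with the pruning constant has a fixed positive margin. Identity (2) holds with $T_s$ defined from $K_s$, so the proofs apply unchanged. ∎

**Proof of Theorem 3.** Let $j_0=0$ and $j_k=4^kJ$ for $1\le k\le\ell$. We choose the integer $\ell$ below, and $\delta_0$ after $\ell$.

On $\mathcal E$, a candidate $s$ that raises an alarm by time $N$ has both $s$ and its age at least $c\delta_0^{-2}\log N$. For small $\delta_0$, it has therefore passed the tests at ages $j_1,\dots,j_\ell$. Put $S_j=\sum_{i\le j}(Z_{s+i}-EZ_{s+i})$. By (A.1) and Lemma 1(a),
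$$a\log N<G(s,s+j_k)\le C|S_{j_k}|^2/j_k+Cj_k\delta_0^2.$$
For small $\delta_0$, this forces $|S_{j_k}|\ge c_2\sqrt{j_k\log N}$ for every $k\le\ell$, where $c_2>0$ does not depend on $\ell$.

The variables $\zeta_k=|S_{j_k}-S_{j_{k-1}}|/\sqrt{j_k}$ are independent, and $|S_{j_k}|/\sqrt{j_k}\le\sum_{i\le k}2^{i-k}\zeta_i$. An alarm by $s$ thus implies
$$\sum_{k\le\ell}\zeta_k\ge\tfrac12c_2\,\ell\sqrt{\log N}.$$
By A2, $Ee^{x\zeta_k}\le Ce^{Cx^2}$ for $0\le x\le c\sqrt{j_k}$. Take $x$ to be a small multiple of $\sqrt{\log N}$. Chernoff's bound shows that the last event has probability at most $(CN^{-c_3})^\ell$, with $c_3>0$ independent of $\ell$. Choose $\ell\ge2/c_3$ and sum over $s\le N$. This proves (1).

For (2), take $j=\lceil3L\rceil=o(\tau)$. The law of large numbers and (A.1) give
$$G(\tau,\tau+j)=\tfrac12j\delta^2\{1+O(\delta)+o_P(1)\}.$$
For small $\delta_0$, this exceeds $\lambda_2$ with probability tending to one. ∎
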